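# Nearly Tight Convergence Rates for Table-Based Reward Decomposition via Replay Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Decomposed reward Q-learning (drQ) learns one table per reward type, so that an agent's preferences can be explained. Juozapaitis et al. state that these tables converge to the component values of the optimal policy. Their theorem gives no rate, and it can fail when optimal actions are tied. We extend it to every finite discounted MDP with bounded rewards: the tables track the component values of an explicit, asymptotically optimal policy that replays earlier greedy choices.

We then give rates under arbitrary adaptive exploration, for a learning-rate schedule that skips updates of state-action pairs that are too far ahead. With horizon $H$ and $|C|$ reward types, $\tilde O(H^3(H+|C|)/\epsilon^2)$ updates per pair give $\ell_1$ error $\epsilon\le1$ relative to an $\epsilon$-optimal replay policy. If optimal actions are unique with gap $g\le1$, then $\tilde O(H^3(|C|/\epsilon^2+1/g^2))$ updates give this accuracy for the optimal policy itself. Up to logarithms, for $H\ge2$ and small $\epsilon,g$, the first bound is tight for this schedule, and the second is minimax optimal among estimators given equally many samples of each pair.

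## 1 Introduction

An explanation built from learned values is useful only if those values describe the behavior of some policy. Consider a robot with two equally good routes, one saving time and the other saving fuel. Its estimate of the total value can settle while its preferred route keeps changing. The estimates for time and fuel are then trained toward a moving target, and it is unclear what they describe.

Juozapaitis et al. [6] proposed explaining reinforcement learning (RL) agents through such component values. Their Theorem 1 says that drQ converges almost surely to the components of the optimal policy. The argument they outline waits for the greedy policy to stop changing. It does not bound the waiting time, and with ties that time can be infinite.

We strengthen this theorem in three ways. First, we identify what drQ learns when ties are allowed, under the original learning-rate conditions. Second, we give a finite-time bound that needs no action gap. Third, when the optimal policy is unique, we show that a suitable learning rate makes drQ minimax optimal up to logarithms, measured in samples per state-action pair. This contrasts with the total value, for which Q-learning is suboptimal in the worst case by a factor of the horizon [9].

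The bounds hold in the $\ell_1$ norm over reward types, so they also control the minimal sufficient explanations of [6]. Four small case studies supply the counterexample and the lower bounds.

## 2 Reward Decomposition

Consider an MDP with finite sets $S$, $A$ and $C$ of states, actions and reward types. Let $\mathcal X=S\times A$, let $\gamma\in(0,1)$ be the discount factor, and put $H=1/(1-\gamma)$. Executing a pair $x\in\mathcal X$ produces a random *outcome* $(\vec r,s')$. The reward $\vec r\in\mathbb R^C$ has mean $\vec R(x)$, and the next state has law $T(x,\cdot)$. We scale rewards so that $\|\vec r\|_1\le1$.

For a policy $\rho$, possibly randomized and with memory, $\vec Q^\rho(x)$ is the expected discounted reward vector when $x$ is executed first. Dropping the arrow denotes the sum over types. A policy is *$\epsilon$-optimal* if $Q^\rho\ge Q^*-\epsilon$ at every pair. The MDP has *gap* $g\in(0,1]$ if in each state one action exceeds all others in $Q^*$-value by at least $g$. The optimal policy $\pi^*$ is then unique.

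To measure accuracy, fix a finite set $\Omega\subset[-1,1]^C$ of *queries* containing the all-ones vector, and put
$$\|v\|_\Omega=\max_{\omega\in\Omega}|\omega\cdot v|,\qquad d=\log|\Omega|.$$
Adding the unit vectors $e_c$ to the all-ones vector controls each component, with $d\le\log(|C|+1)$. Taking $\Omega=\{-1,1\}^C$ gives the $\ell_1$ norm, with $d\le|C|$.

For a failure probability $\delta\in(0,1)$, write $L_n=\log(|\mathcal X|(n+2)/\delta)$. The letter $K$ denotes an absolute constant that may change between occurrences.

## 3 RL with Reward Decomposition

**Decomposed Reward Q-Learning [6; 8].** The algorithm starts from a table with $\|\vec Q^0(x)\|_1\le H$. At step $t$ it chooses a pair $x_t$, a rate $\alpha_t\in[0,1]$, and a policy $\pi^t$ that is greedy for $Q^t$. These choices, including tie-breaking, may depend arbitrarily on the past. Both simulators and $\epsilon$-greedy trajectories are therefore covered. The algorithm then observes a fresh outcome $(\vec r_t,s'_t)$ and changes one entry:
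$$\vec Q^{t+1}(x_t)=(1-\alpha_t)\vec Q^t(x_t)+\alpha_t\big[\vec r_t+\gamma\vec Q^t(s'_t,\pi^t(s'_t))\big].\tag{1}$$
All entries keep $\ell_1$ norm at most $H$. The *standard conditions* require that, almost surely, the rates used at each pair have infinite sum and finite sum of squares.

**Earlier Guarantees.** Summing (1) over types gives Q-learning. For synchronous updates, Li et al. [9] prove a tight bound of $\tilde O(H^4/\epsilon^2)$ samples per pair for Q-learning, and $\tilde O(H^3/\epsilon^2)$ for temporal difference (TD) evaluation of a fixed policy. Peng [10; 11] analyzes both algorithms along a Markov trajectory.

Accuracy of the sum does not imply accuracy of the components. In Section 5.1 the sum converges while the components oscillate. Zhang et al. [16] analyze a related successor-feature iteration with neural networks. We know of no earlier bound for the components of drQ that allows ties or is sharp in $H$ and $|C|$.

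**Replay Policies.** Given the first $t$ training steps, the *replay policy* $\rho_t$ keeps a clock $\tau$, initially $t$, and in state $s$ plays $\pi^\tau(s)$. After executing a pair $x$, it moves the clock as follows.

1. Scan the steps $j=\tau-1,\dots,0$ for which $x_j=x$, stopping at $j$ with probability $\alpha_j$.
2. Set $\tau$ to the step at which the scan stopped, or to $0$ if it never stopped.

This policy can be run from the training log, without a model. The construction comes from the certified policies of Bai, Jin and Yu [2], and the backward scan goes back to the action-replay process of Watkins and Dayan [15]. Here we use it to match all reward types at once, with two-sided error bounds.

**Convergence of drQ.** The values of $\rho_t$ obey (1) with the sampled target replaced by its mean. Both recursions use the same greedy actions, so their difference contracts even if those actions never settle.

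**Theorem 1.** *In every finite MDP, under the standard conditions, almost surely*
$$\vec Q^t-\vec Q^{\rho_t}\to0\qquad\text{and}\qquad Q^{\rho_t}\to Q^*.$$
*If the optimal policy is unique, then also $\vec Q^t\to\vec Q^{\pi^*}$.*

The last sentence is the conclusion of [6]. Section 5.1 shows that with ties the comparison policy may have to depend on $t$ and use memory. Proofs of the upper bounds are in the appendix.

**Paced Learning Rates.** Call a step with $\alpha_t>0$ an *update*. Let $N_t(x)$ count the updates of $x$ before step $t$, and let $n_t=\min_xN_t(x)$. For a parameter $\lambda\ge2$, put
$$\kappa=8\lambda H,\qquad \eta_k=\frac{\kappa+1}{\kappa+k}\quad(k\ge0),\qquad \theta=\frac1{8\kappa H^2}.$$
*Paced drQ* is (1) with
$$\alpha_t=\begin{cases}\eta_{N_t(x_t)+1}&\text{if }N_t(x_t)\le(1+\theta)n_t,\\0&\text{otherwise.}\end{cases}$$

The rates $\eta_k$ are a rescaling of those of Jin et al. [5], and the skipping rule is a form of bounded staleness [4]. The standard conditions hold whenever all pairs are visited infinitely often. If pairs are visited in *sweeps*, each containing every pair once, no step is skipped.

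Our rates are stated in terms of $n_t$. The following converts them into environment steps.

**Proposition 1.** *Suppose that, given any history, each pair is visited at least $\mu\ell>0$ times in expectation during the next $\ell$ steps. For each $n\ge1$, with probability at least $1-\delta$, paced drQ reaches $n_t\ge n$ within $K(n+\lambda H^3\ell L_n^2)/\mu$ steps.*

**Rates with Ties.** The error of an entry is the expected sum of the training noise met along a replay trajectory. That trajectory depends on the same noise, so we bound the sum for all possible trajectories simultaneously. Describing a trajectory takes about $H$ choices, while the query is chosen only once. The two costs therefore add.

**Theorem 2.** *Run paced drQ with $\lambda\ge2$ and any exploration rule on any finite MDP. With probability at least $1-\delta$, for every $t$ with $n=n_t\ge1$ and every pair $x$,*
$$\|\vec Q^t(x)-\vec Q^{\rho_t}(x)\|_\Omega+Q^*(x)-Q^{\rho_t}(x)\le K\sqrt{\frac{\lambda H^3(H+d)L_n^3}{n}}.$$

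For $\lambda=2$ and the $\ell_1$ norm, this gives $\tilde O(H^3(H+|C|)/\epsilon^2)$ updates per pair. Thus up to $H$ reward types can be learned jointly at the worst-case cost of learning their sum by Q-learning, ignoring logarithms.

**Rates with a Gap.** Using Theorem 2 to wait for the correct greedy policy would cost $H^4/g^2$ updates. We save a factor $H$ by comparing drQ with synchronous TD evaluation of $\pi^*$ on the same outcomes. Wang [14] uses this comparison to study the asymptotics of synchronous scalar Q-learning. Once the TD table is within $g/2$ of $Q^*$, it is itself a Q-learning trajectory, and so it attracts the total drQ table. Pacing makes the comparison valid for every order of updates.

**Theorem 3.** *Suppose the MDP has gap $g\in(0,1]$. Let $\epsilon\in(0,1]$, and run paced drQ with $\lambda\ge\log_2(8H^2/\epsilon)$ and any exploration rule. With probability at least $1-\delta$, whenever $n=n_t$ satisfies*
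$$n\ge K\lambda H^3\left(\frac{d+L_n}{\epsilon^2}+\frac{L_n}{g^2}\right),$$
*we have $\pi^t=\pi^*$ and $\max_x\|\vec Q^t(x)-\vec Q^{\pi^*}(x)\|_\Omega\le\epsilon$.*

The algorithm does not need to know $g$, $\delta$ or $\Omega$.

**Lower Bounds.** For the $\ell_1$ norm, both terms of Theorem 3 are necessary.

**Theorem 4.** *Let $\gamma\ge1/2$, $|C|\ge2$ and $\epsilon,g\in(0,1/64]$. Suppose an estimator receives $n$ independent outcomes of each pair. Suppose that on every two-action MDP with at most $|C|+3$ states and gap $g$, it returns, with probability at least $3/4$, a table within $\ell_1$ distance $\epsilon$ of $\vec Q^{\pi^*}$ at every pair. Then*
$$n\ge K^{-1}H^3\big(|C|/\epsilon^2+1/g^2\big).$$
*The first term remains necessary if the table only has to be within $\epsilon/2$ of $\vec Q^\rho$ for some $\epsilon/2$-optimal policy $\rho$.*

The remaining $H^4$ term of Theorem 2 comes from overestimation.

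**Theorem 5.** *Let $\gamma\ge1/2$ and $\lambda\ge2$. There is a three-state, two-action MDP on which paced drQ, started at $Q^*$ and run in sweeps of a fixed order, satisfies*
$$\max_x\mathbb E[Q^t(x)-Q^*(x)]\ge K^{-1}\sqrt{\lambda H^4/n}$$
*after any number $n\ge4\kappa H$ of sweeps.*

Since $Q^\rho\le Q^*$ for every $\rho$, no other comparison policy removes this error. Theorems 4 and 5 are proved in Section 5.

## 4 Decomposition for Explanation

**Reward Difference Explanations.** In [6], a preference for $a_1$ over $a_2$ in state $s$ is explained by the vector $\Delta=\vec Q(s,a_1)-\vec Q(s,a_2)$. Let $\hat\Delta$ be this vector for the learned table, and $\Delta^\rho$ the vector for the true values of a policy $\rho$.

**Minimal Sufficient Explanations.** For $M\subseteq C$, define the surplus
$$\operatorname{sur}(M,\Delta)=\sum_{c\in M}\max(\Delta_c,0)+\sum_{c\in C}\min(\Delta_c,0).$$
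The set $\mathrm{MSX}^+$ of [6] is a smallest set of reasons with positive surplus.

**Corollary 1.** *Suppose $\max_x\|\vec Q^t(x)-\vec Q^\rho(x)\|_1\le\epsilon$. Then every $\mathrm{MSX}^+$ computed from $\vec Q^t$ has surplus greater than $-2\epsilon$ under $\Delta^\rho$. No set with fewer reasons has surplus greater than $2\epsilon$ under $\Delta^\rho$.*

*Proof.* Coordinate $c$ contributes either $\Delta_c$ or $\min(\Delta_c,0)$, so the surplus is $1$-Lipschitz in $\ell_1$. Also $\|\hat\Delta-\Delta^\rho\|_1\le2\epsilon$. ∎

Theorem 2 supplies the hypothesis for $\rho_t$, and Theorem 3 supplies it for $\pi^*$.

**Related Work.** Minimal sufficient explanations were studied for factored MDPs by Khan et al. [7]. Russell and Zimdars [12] gave an on-policy method for learning decomposed values. Corollary 1 concerns explanations learned off-policy from finitely many samples.

## 5 Case Studies

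Each state below has two actions, *left* and *right*. A *sink* is an absorbing state. Unspecified rewards are zero.

### 5.1 Alternating Ties

Both actions at a start state $s_0$ lead to $s_1$. There, *left* pays $e_1$, *right* pays $e_2$, and both lead to a sink. Start from the zero table and use rate $1/(k+1)$ for the $k$-th update of a pair. After $k$ updates, an entry at $s_1$ is $k/(k+1)$ times its reward. The action used more often is therefore greedy.

Train in phases. A phase repeats an episode that takes a fixed action $a$ at $s_0$, a fixed action $a'$ at $s_1$, and both actions at the sink. As the phase grows longer, $a'$ becomes greedy and $\vec Q(s_0,a)$ approaches $\gamma\vec R(s_1,a')$. The other entry at $s_0$ is unchanged.

Cycle through (left, left), (right, right), (left, right), (right, left), with sufficiently fast-growing phase lengths. The standard conditions hold. Yet the two entries at $s_0$ have both $(\gamma e_1,\gamma e_2)$ and $(\gamma e_2,\gamma e_1)$ as limit points. So the theorem of [6] needs an assumption about ties.

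Every Markov policy, even a randomized and time-dependent one, gives these two entries the same value. Hence no sequence of Markov policies can replace $\rho_t$ in Theorem 1.

### 5.2 Many Exits

We prove the first term of Theorem 4 by Assouad's method. In every state, *right* has the same transitions as *left* and an additional reward $-e_1/2$. State $s_0$ repeats with probability $\gamma$. Otherwise it moves to sink $c\in C$ with conditional probability $q_c$. At sink $c$, *left* pays $e_c/2$. The gap is $1/2$, and
$$\vec Q^{\pi^*}(s_0,\text{left})=\frac{\gamma H}{2(1+\gamma)}\,q,\qquad \frac{\gamma H}{2(1+\gamma)}\ge\frac H6.$$

Let $J=\lfloor|C|/2\rfloor$ and $\beta=60\epsilon/H\le1/2$. For uniformly random $\sigma\in\{-1,1\}^J$, set
$$q_{2j-1}=\frac{1+\sigma_j\beta}{2J},\qquad q_{2j}=\frac{1-\sigma_j\beta}{2J}.$$
Only the $2n$ outcomes at $s_0$ are informative. Flipping one sign changes their law by relative entropy
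$$\frac{2n\beta}{HJ}\log\frac{1+\beta}{1-\beta}\le\frac{8n\beta^2}{HJ}.$$
If $n\le HJ/(64\beta^2)$, Pinsker's inequality bounds the total variation distance by $1/4$. Any guess of $\sigma$ then gets an expected fraction at least $3/8$ of the signs wrong.

On the other hand, rounding an $\epsilon$-accurate table to the nearest candidate gets a fraction at most $6\epsilon/(H\beta)=1/10$ wrong. The expected fraction is then at most $1/10+1/4<3/8$. Therefore $n\ge K^{-1}H^3|C|/\epsilon^2$.

Every policy here satisfies $\vec Q^\rho=\vec Q^{\pi^*}-(Q^*-Q^\rho)e_1$. This proves the last sentence of Theorem 4.

### 5.3 A Close Call

For the second term we use the self-loop of Azar et al. [1]. State $s_0$ leads to $s_1$, where *left* leads to $s_2$ and *right* leads to $s_3$. State $s_2$ pays $e_1/2$, repeats with probability $p$, and otherwise enters a sink. State $s_3$ is absorbing and pays $\beta e_2$. Outside $s_1$, these rules describe *left*, and *right* is a copy with additional reward $-e_1/2$.

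The value of $s_2$ is $f(p)=1/(2-2\gamma p)$, and $f'\ge H^2/16$ on $[\gamma,1]$. Put $p_0=\gamma$ and define $p_1$ by $f(p_1)=f(p_0)+4g$. Then
$$p_1-p_0\le64g/H^2\le1/(2H).$$
Choose $\beta H=f(p_0)+2g$, so that $\beta<1/2$. Both choices of $p$ give an MDP with gap $g$, since the difference at $s_1$ is $2\gamma g$.

The optimal type-2 value of $(s_0,\text{left})$ is $\gamma^2\beta H\ge1/8$ under $p_0$, and zero under $p_1$. The estimator therefore distinguishes the two MDPs with error probability at most $1/4$. By Pinsker's inequality,
$$\frac12\le2n\,\mathrm{KL}(p_0\|p_1)\le\frac{2n(p_1-p_0)^2}{p_1(1-p_1)}\le\frac{2^{15}ng^2}{H^3}.$$
Together with Section 5.2, this proves Theorem 4. ∎

### 5.4 Noisy Ties

We adapt the overestimation example of Li et al. [9], using one reward type. Both actions at $s_0$ pay $1$ and move to $s_1$ with probability $\gamma$, and otherwise to a sink. Both actions at $s_1$ pay $1$ and return to $s_0$. The optimal value of $s_1$ is at least $H/3$. Each sweep updates $s_0$, then $s_1$, then the sink.

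After sweep $k$, let $D_k$ be the difference between the entries at $s_0$, and $V_k$ the common entry at $s_1$. Let $m_k$ and $z_k$ be the expected errors of an entry at $s_0$ and at $s_1$. Then
$$m_k=(1-\eta_k)m_{k-1}+\eta_k\gamma^2z_{k-1},\qquad z_k=(1-\eta_k)z_{k-1}+\eta_k\gamma\big(m_k+\tfrac12\mathbb E|D_k|\big).$$
Both sequences are nonnegative, so $\mathbb EV_k^2\ge H^2/9$.

With the weights $w_{i,k}$ of Appendix A,
$$D_k=\gamma\sum_iw_{i,k}(I_i-I_i')V_{i-1},$$
where $I_i,I_i'$ are fresh independent Bernoulli$(\gamma)$ variables. Lemma 1(a) gives $\mathbb ED_k^2\ge H\eta_k/K$.

This martingale sum has increments at most $H\eta_k$ and predictable variation at most $2H\eta_k$. For $k>n/2$ we have $H\eta_k\le1$, so integrating Freedman's inequality gives $\mathbb ED_k^4\le K(H\eta_k)^2$. Hölder's inequality now yields
$$\mathbb E|D_k|\ge(\mathbb ED_k^2)^{3/2}(\mathbb ED_k^4)^{-1/2}\ge\sqrt{H\eta_k}/K.$$

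For $n/2<k\le n$ we also have $m_k\ge\gamma m_{k-1}$. Hence
$$m_k+z_k\ge(1-2\eta_k/H)(m_{k-1}+z_{k-1})+\eta_k\sqrt{H\eta_n}/K.$$
Since $\eta_n\ge4\lambda H/n$, the numbers $2\eta_k/H$ sum to at least $8$ over this range. Unrolling gives $m_n+z_n\ge H\sqrt{H\eta_n}/K$, which proves Theorem 5. ∎

## 6 Summary

The components learned by table-based drQ describe an asymptotically optimal replay policy, even when they do not converge. For paced learning rates we determined their worst-case $\ell_1$ error up to logarithms. With a unique optimal policy, the same schedule attains the minimax number of samples per pair up to logarithms. The lower bounds do not settle the total cost of methods that allocate samples unequally, and our results do not cover function approximation.

## References

[1] M. G. Azar, R. Munos, and H. J. Kappen. Minimax PAC bounds on the sample complexity of reinforcement learning with a generative model. *Machine Learning*, 91, 2013.

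[2] Y. Bai, C. Jin, and T. Yu. Near-optimal reinforcement learning with self-play. *NeurIPS*, 2020.

[3] D. A. Freedman. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.

[4] Q. Ho et al. More effective distributed ML via a stale synchronous parallel parameter server. *NIPS*, 2013.

[5] C. Jin, Z. Allen-Zhu, S. Bubeck, and M. I. Jordan. Is Q-learning provably efficient? *NeurIPS*, 2018.

[6] Z. Juozapaitis, A. Koul, A. Fern, M. Erwig, and F. Doshi-Velez. Explainable reinforcement learning via reward decomposition. *IJCAI Workshop on Explainable Artificial Intelligence*, 2019.

[7] O. Khan, P. Poupart, and J. Black. Minimal sufficient explanations for factored Markov decision processes. *ICAPS*, 2009.

[8] J. R. Kok and N. Vlassis. Sparse cooperative Q-learning. *ICML*, 2004.

[9] G. Li, C. Cai, Y. Chen, Y. Wei, and Y. Chi. Is Q-learning minimax optimal? A tight sample complexity analysis. *Operations Research*, 72, 2024.

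[10] Y. Peng. Near-minimax-optimal rates for asynchronous TD learning with Markovian data. arXiv:2609.38880, 2026.

[11] Y. Peng. Hitting-time bounds for asynchronous Q-learning. arXiv:2610.13901, 2026.

[12] S. Russell and A. Zimdars. Q-decomposition for reinforcement learning agents. *ICML*, 2003.

[13] S. Singh, T. Jaakkola, M. L. Littman, and C. Szepesvári. Convergence results for single-step on-policy reinforcement-learning algorithms. *Machine Learning*, 38, 2000.

[14] S. Wang. Understanding the asymptotic transience of Q-learning via distributional expansion. arXiv:2611.14926, 2026.

[15] C. Watkins and P. Dayan. Q-learning. *Machine Learning*, 8, 1992.

[16] S. Zhang et al. SF-DQN: Provable knowledge transfer using successor feature for deep reinforcement learning. arXiv:2405.15920, 2024.

## Appendix A: Tools

Let $\mathcal F_t$ contain the history and the choices $x_t,\alpha_t,\pi^t$, but not the outcome of step $t$.

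**Stochastic Approximation [13, Lemma 1].** Suppose an adapted scalar table changes only by
$$D^{t+1}(x_t)=(1-\alpha_t)D^t(x_t)+\alpha_tB_t.$$
Suppose the $B_t$ are uniformly bounded and $|\mathbb E[B_t\mid\mathcal F_t]|\le\gamma\|D^t\|_\infty$. Under the standard conditions, $D^t\to0$ almost surely.

**Freedman's Inequality [3].** Let $M$ be a sum of martingale differences bounded in absolute value by $b$. Let $V$, its *predictable variation*, be the sum of their conditional variances. Then
$$\Pr(|M|\ge z,\ V\le v)\le2\exp\big(-z^2/(2v+2bz)\big).$$
If $V\le Nb^2$ surely, apply this with $v=b^2,2b^2,\dots,Nb^2$. For $u\ge1$ we obtain, with probability at least $1-2Ne^{-u}$,
$$|M|\le\sqrt{2Vu}+4bu.\tag{2}$$

**Weights.** Put $w_{i,k}=\eta_i\prod_{l=i+1}^k(1-\eta_l)$ for $1\le i\le k$, and $w_{i,k}=0$ for $i>k$. Since $\eta_1=1$, these weights sum to one for each $k\ge1$. After $k$ updates, an entry is the $w_{\cdot,k}$-weighted average of its targets.

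Let $\Gamma_k=\prod_{l=1}^{k-1}(1+\kappa/l)$, with $\Gamma_0=\Gamma_1=1$. The pacing rule ensures that
$$n_t\le N_t(x)\le(1+\theta)n_t+1\qquad\text{for all }t,x.\tag{3}$$

**Lemma 1.** *Let $k\ge1$.*

*(a) For $i\le k$, $w_{i,k}=\eta_k\Gamma_i/\Gamma_k\le\eta_k$. Also $\sum_iw_{i,k}^2\ge\eta_k/2$.*

*(b) If $t_1<\dots<t_k$ are the first $k$ update times of a pair and $0<p\le\lambda$, then*
$$\sum_iw_{i,k}\,\eta_{n_{t_i}}^p\le\Big(1+\frac1{2H}\Big)\eta_k^p.$$

*(c) If $\eta_k\le1/8$, then $\sum_iw_{i,k}\Gamma_i\le\frac58\Gamma_k$.*

*Proof.* (a) The first identity follows from $(1-\eta_l)\eta_{l-1}/\eta_l=(l-1)/(\kappa+l-1)$. The partial sums $\Phi_i=\sum_{j\le i}w_{j,k}$ satisfy
$$w_{i,k}=\eta_i\Phi_i,\qquad \sum_iw_{i,k}\Phi_i=\tfrac12\Big(1+\sum_iw_{i,k}^2\Big).\tag{4}$$
Since $\eta_i\ge\eta_k$, these give $\sum_iw_{i,k}^2\ge\eta_k/2$.

(b) For $1\le p\le\lambda$, put $c_p=(\kappa+1)/(\kappa+1-p)$. We claim that
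$$\sum_iw_{i,k}\eta_i^p\le c_p\eta_k^p.\tag{5}$$
This holds for $k=1$. Bernoulli's inequality gives $(\eta_{k-1}/\eta_k)^p\le(\kappa+k)/(\kappa+k-p)$. By induction, the left side of (5) divided by $\eta_k^p$ is at most
$$c_p\frac{k-1}{\kappa+k-p}+\frac{\kappa+1}{\kappa+k}\le c_p.$$

The $i$-th update was allowed, so $i-1\le(1+\theta)n_{t_i}$. Since $\theta\le1/\kappa$, this gives $\eta_{n_{t_i}}\le(1+1/\kappa)\eta_i$. Both $c_p$ and $(1+1/\kappa)^p$ are at most $1+1/(7H)$, which proves (b) for $p\ge1$. Jensen's inequality extends it to $p<1$.

(c) We have $\Gamma_i/\Gamma_k=\Phi_i\eta_i/\eta_k\le\Phi_i+\eta_i/\eta_k-1$. By (4) and (5), the weighted average of the right side is at most $(1+\eta_k)/2+1/\kappa\le5/8$. ∎

**Lemma 2.** *Let $\phi(k)$ be a nonnegative linear combination of powers $\eta_k^p$ with $0<p\le\lambda$. Let $D^t$ be nonnegative tables with $D^0\le\phi(0)$. Suppose that at each step $t<t^*$ only entry $x_t$ changes, and that with paced rates*
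$$D^{t+1}(x_t)\le(1-\alpha_t)D^t(x_t)+\alpha_t\Big(\gamma\|D^t\|_\infty+\frac{\phi(n_t)}{2H}\Big).$$
*Then $\|D^t\|_\infty\le\phi(n_t)$ for all $t\le t^*$.*

*Proof.* Use induction on $t$. If $N_t(x)=0$, then $n_t=0$ and the bound at $x$ holds by assumption. If $k=N_t(x)\ge1$, unrolling the updates of $x$ and applying Lemma 1(b) gives
$$D^t(x)\le\Big(1-\frac1{2H}\Big)\sum_iw_{i,k}\phi(n_{t_i})\le\phi(k)\le\phi(n_t).\qquad∎$$

## Appendix B: Proof of Theorem 1

Consider a scan from clock $t+1$ after executing $x$. If $x=x_t$, it stops at $t$ with probability $\alpha_t$. In all other cases it continues as a scan from clock $t$. Thus only entry $x_t$ of $\vec Q^{\rho_t}$ changes, and
$$\vec Q^{\rho_{t+1}}(x_t)=(1-\alpha_t)\vec Q^{\rho_t}(x_t)+\alpha_t\Big[\vec R(x_t)+\gamma\sum_{s'}T(x_t,s')\vec Q^{\rho_t}(s',\pi^t(s'))\Big].$$

Subtract this from (1). For each type $c$, the table $D^t=Q_c^t-Q_c^{\rho_t}$ has the form in Appendix A, with $|B_t|\le2H$ and
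$$\mathbb E[B_t\mid\mathcal F_t]=\gamma\sum_{s'}T(x_t,s')D^t(s',\pi^t(s')).$$
So $D^t\to0$. The same lemma applies to $Q^t-Q^*$, because the maximum over actions is nonexpansive. Hence $Q^{\rho_t}\to Q^*$.

Finally, suppose $\pi^*$ is unique, so that the MDP has some gap $g$. Run any policy $\rho$ from $x$, and let $\nu\ge1$ be the first later step at which it deviates from $\pi^*$. That deviation loses at least $g$, so $Q^*(x)-Q^\rho(x)\ge g\,\mathbb E\gamma^\nu$. Coupling the two policies until $\nu$ gives
$$\|\vec Q^\rho(x)-\vec Q^{\pi^*}(x)\|_1\le2H\,\mathbb E\gamma^\nu.$$
Taking $\rho=\rho_t$ finishes the proof. ∎

## Appendix C: Proof of Theorem 2

Steps 1–4 use only that $\pi^t$ is $\mathcal F_t$-measurable, and not that it is greedy.

For a query $\omega$, write $F^t=\omega\cdot\vec Q^t$ and $r=\omega\cdot\vec r$. Let $\zeta(x,i)$ be the scalar target in the $i$-th update of $x$, minus its conditional mean. Let $v(x,i)$ be its conditional variance. Both are zero if that update never occurs. We have $|\zeta|\le2H$ and $v\le H^2$.

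**Step 1: One event for all trajectories.** Fix $n\ge1$ and put $m=\lceil2H\log(n+2)\rceil$. Consider a deterministic list $(y_h,k_h,\sigma_h)_{h<\nu}$, where $\nu\le m$, $y_h\in\mathcal X$, $1\le k_h\le2n+1$ and $\sigma_h=\pm1$. Define
$$c(x,i)=\sum_{h<\nu:\,y_h=x}\gamma^hw_{i,k_h},\qquad c^*=\max_{x,i}c(x,i).$$

In the sum $\sum_{h<\nu}\sigma_h\gamma^h\sum_iw_{i,k_h}\zeta(y_h,i)$, the coefficient of $\zeta(x,i)$ is deterministic and at most $c(x,i)$ in absolute value. Ordered by training time, this is a martingale sum with at most $|\mathcal X|(2n+1)$ nonzero terms. Each term is bounded by $2Hc^*$, and the predictable variation is at most $c^*\sum_{x,i}c(x,i)v(x,i)$.

There are at most $(2|\mathcal X|(2n+1)+1)^m$ lists. Apply (2) to all lists and queries with $u=d+KHL_n^2$. The total failure probability is at most $\delta/(n+2)^2$. Summing over $n$ and maximizing over signs, with probability at least $1-\delta/2$ we have, for every $n$, query and list,
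$$\sum_{h<\nu}\gamma^h\Big|\sum_iw_{i,k_h}\zeta(y_h,i)\Big|\le\sqrt{2uc^*\sum_{h<\nu}\gamma^h\sum_iw_{i,k_h}v(y_h,i)}+8Huc^*.\tag{6}$$

Fix a training run in this event, a time $t$ with $n_t=n$, a pair $x$ and a query. Put
$$\beta=\eta_nL_n(d+HL_n^2).$$
We will show that $|F^t(x)-\omega\cdot\vec Q^{\rho_t}(x)|\le KH\sqrt\beta$. This is trivial if $\beta>1$, so assume $\beta\le1$. Since $\eta_n\ge1/n$, this implies $H\le n$.

**Step 2: Error and variance along the replay.** Run $\rho_t$ from $x$. Write $\mathbf P,\mathbf E$ for probability and expectation over this replay, with training fixed. Let $X_h$, $\tau_h$ and $r_h$ be its pair, clock and scalar reward at step $h$. Let $\mathbf E_h$ condition on the replay up to $(X_h,\tau_h)$. Define
$$k_h=N_{\tau_h}(X_h),\qquad F_h=F^{\tau_h}(X_h),$$
$$M_h=F_h-\mathbf E_h[r_h+\gamma F_{h+1}],\qquad W_h=\operatorname{Var}_h(r_h+\gamma F_{h+1}).$$
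By (3), $k_0\ge n$ and all $k_h\le2n+1$. Telescoping gives
$$|F^t(x)-\omega\cdot\vec Q^{\rho_t}(x)|\le Z:=\mathbf E\sum_{h\ge0}\gamma^h|M_h|\le2H^2.$$

If $k_h\ge1$, the scan selects the $i$-th update of $X_h$ with probability $w_{i,k_h}$. Given this selection, $r_h+\gamma F_{h+1}$ has the conditional law that the target of that update had during training. Consequently
$$M_h=\sum_iw_{i,k_h}\zeta(X_h,i),\qquad W_h\ge\sum_iw_{i,k_h}v(X_h,i),\tag{7}$$
where the inequality is the law of total variance.

For every $h$, using $1+2\gamma H\le2H$,
$$W_h=\mathbf E_h(r_h+\gamma F_{h+1})^2-(F_h-M_h)^2\le2H+\gamma\mathbf E_hF_{h+1}^2-F_h^2+2H|M_h|.$$
The squares telescope, as in the variance argument of [1]. Thus
$$\mathbf E\sum_h\gamma^hW_h\le2H^2+2HZ.\tag{8}$$

**Step 3: No outcome receives much weight.** Let $\nu$ be the smaller of $m$ and the first $h$ with $\eta_{k_h}>1/8$. Then $k_h\ge1$ for $h<\nu$. Let $c^*$ be the quantity from Step 1 for the list $(X_h,k_h)_{h<\nu}$. We show that
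$$\mathbf E\gamma^\nu\le65\eta_n^2,\qquad \mathbf Ec^*\le K\eta_nL_n.\tag{9}$$

Since $k_{h+1}\ge n_{\tau_{h+1}}$, Lemma 1(b) shows that $\gamma^h\eta_{k_h}^2$ is a supermartingale. (When $k_h=0$ this holds because $\eta_0$ is the largest rate.) Optional stopping gives $\mathbf E\gamma^\nu\le\gamma^m+64\eta_n^2$, which proves the first bound.

Put $\Lambda=\sup_h\gamma^h\eta_{k_h}$. The maximal inequality gives $\mathbf P(\Lambda>z)\le\eta_n^2/z^2$, so $\mathbf E\Lambda\le2\eta_n$.

If the scan selects the $i$-th update, then $n_{\tau_{h+1}}\le i-1$, and (3) gives $k_{h+1}\le i+\theta i$. Therefore
$$\Gamma_{k_{h+1}}\le(1+\kappa/i)^{\theta i}\Gamma_i\le e^{1/8}\Gamma_i.$$
By Lemma 1(c), $\mathbf E_h\Gamma_{k_{h+1}}\le\frac34\Gamma_{k_h}$ whenever $h<\nu$.

Fix an integer $b\ge1$. By Markov's inequality, outside an event of probability at most $2m(3/4)^b$, we have $\Gamma_{k_{h+b}}\le\Gamma_{k_h}/2$ whenever $h+b<\nu$. In that case, for every $i$,
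$$\sum_{h<\nu}\gamma^hw_{i,k_h}\le\Lambda\sum_{h<\nu:\,k_h\ge i}\frac{\Gamma_i}{\Gamma_{k_h}}\le2b\Lambda.$$
Indeed, in each residue class modulo $b$ the ratios are at most one and at least double from term to term.

Always $c^*\le H$, so $\mathbf Ec^*\le4b\eta_n+2Hm(3/4)^b$. Since $H\le n$, taking $b=\lceil K\log(n+2)\rceil$ proves (9).

**Step 4: Combining the bounds.** The terms of $Z$ with $h\ge\nu$ contribute at most $2H^2\mathbf E\gamma^\nu$. For the others, apply (6) and (7), followed by Cauchy–Schwarz and (8). This gives
$$Z\le\sqrt{2u\,\mathbf Ec^*\,(2H^2+2HZ)}+8Hu\,\mathbf Ec^*+130H^2\eta_n^2.$$
By (9), $u\,\mathbf Ec^*\le K\beta$. Also $H\eta_n\le\beta\le1$. Hence $Z\le KH\sqrt\beta+K\sqrt{\beta HZ}$, and so $Z\le KH\sqrt\beta$. Since $\eta_n\le9\lambda H/n$, this proves the claimed bound on $\|\vec Q^t(x)-\vec Q^{\rho_t}(x)\|_\Omega$.

**Step 5: Near-optimality.** Fix a deterministic optimal policy. Let $G^t$ be the total-value table obtained from the same initial table, outcomes and rates, with this policy in place of $\pi^t$. Induction gives $Q^t\ge G^t$.

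Steps 1–4 apply to $G^t$, whose replay policy is the fixed optimal policy. Thus, outside a further event of probability $\delta/2$, we have $G^t\ge Q^*-KH\sqrt\beta$ at all times under consideration. It follows that
$$Q^{\rho_t}\ge Q^t-KH\sqrt\beta\ge Q^*-2KH\sqrt\beta.\qquad∎$$

## Appendix D: Proof of Theorem 3

Draw in advance independent outcomes $(\vec r_k(x),s'_k(x))$ for all $k\ge1$ and $x\in\mathcal X$. Let the $k$-th update of $x$ use its $k$-th outcome, and let skipped steps use separate draws. Skipping is decided before the outcome is seen, so this does not change the law of the run.

Define synchronous TD tables by $\vec Y_0=\vec Q^{\pi^*}$ and
$$\vec Y_k(x)=(1-\eta_k)\vec Y_{k-1}(x)+\eta_k\big[\vec r_k(x)+\gamma\vec Y_{k-1}\big(s'_k(x),\pi^*(s'_k(x))\big)\big].$$

**Lemma 3.** *Fix a query $\omega$, $n\ge1$ and $u\ge1$. Put $\psi_u(k)=H\sqrt{u\eta_k}+H^2u\eta_k$. There is an absolute constant $K_1\ge1$ such that, with probability at least $1-K|\mathcal X|^2(n+2)^3e^{-u}$,*
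$$|\omega\cdot(\vec Y_i-\vec Q^{\pi^*})(x)|\le K_1\psi_u(i),\qquad |\omega\cdot(\vec Y_j-\vec Y_i)(x)|\le K_1\psi_u(i)/H$$
*for all $x$ and all $0\le i\le j\le2n+1$ with $j\le(1+\theta)i+1$.*

*Proof.* Let $P$ be the transition matrix on pairs under $\pi^*$. Put $F=\omega\cdot\vec Q^{\pi^*}$ and $E_k=\omega\cdot\vec Y_k-F$. Let $\xi_k$ be the table of centered scalar targets, so that $|\xi_k|\le2H$. Then
$$E_k-E_{k-1}=\eta_k\big[\xi_k-(I-\gamma P)E_{k-1}\big].\tag{10}$$
Hence $E_k=\sum_{l\le k}B_l\xi_l$, where
$$B_l=\eta_lG_l,\qquad G_l=\prod_{j=l+1}^k\big((1-\eta_j)I+\eta_j\gamma P\big).$$
These matrices are nonnegative. Telescoping gives, entrywise,
$$\sum_lB_l=(I-G_0)(I-\gamma P)^{-1}\le(I-\gamma P)^{-1}.\tag{11}$$
Since $1-\eta_j/H\le(1-1/(\kappa+j))^2$, every row sum of $B_l$ is at most $\eta_k^2/\eta_l\le\eta_k$.

Reveal the outcomes in order of their index, and then of their pair. Each $E_k(x)$ is then a martingale sum with increments at most $2H\eta_k$. Apply (2) to these sums and to all sums $\sum_{l=i+1}^j\eta_l\xi_l(x)$. A union bound gives the stated probability. We work on this event.

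All target variances are at most $H^2$. By (11), the predictable variation of $E_k(x)$ is at most $H^3\eta_k$. Using (2) when $u\eta_k\le1$, and $\|E_k\|_\infty\le2H$ otherwise, gives
$$\|E_k\|_\infty^2\le KH^3u\eta_k.\tag{12}$$

To improve this, let $\sigma^2(y)$ be the variance of $\omega\cdot\vec r+\gamma F(s',\pi^*(s'))$ for an outcome of $y$. Expanding the square gives $\sigma^2\le2H-(I-\gamma P)F^2$, so $(I-\gamma P)^{-1}\sigma^2\le2H^2$.

The conditional variance of $\xi_l(y)$ is at most $2\sigma^2(y)+2\|E_{l-1}\|_\infty^2$. By (11), (12) and $\eta_{l-1}\le2\eta_l$, the predictable variation of $E_k(x)$ is at most
$$4H^2\eta_k+K\sum_{l,y}B_l(x,y)\frac{\eta_k^2}{\eta_l}H^3u\eta_l\le4H^2\eta_k+KH^4u\eta_k^2.$$
Using (2) again proves the first claim.

For the second claim, sum (10) from $i+1$ to $j$. We have
$$\sum_{l=i+1}^j\eta_l\le(\theta i+1)\eta_i\le H^{-2}+\eta_i.$$
The noise has increments at most $2H\eta_i$ and predictable variation at most $\eta_i+H^2\eta_i^2$. By (2), it contributes at most $K(\sqrt{u\eta_i}+Hu\eta_i)$. By the first claim and $\|E_l\|_\infty\le2H$, the drift contributes at most $KH^{-2}\psi_u(i)+4H\eta_i$. Both contributions are at most $K\psi_u(i)/H$. ∎

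**Comparing with drQ.** For each $n$, apply Lemma 3 to the all-ones query with $u_1=KL_n$, and to every query with $u_2=u_1+d$. All these events hold together with probability at least $1-\delta$. The rest of the argument is deterministic.

Fix a time $t^*$ with $n_{t^*}=n$ satisfying the hypothesis of the theorem. Write $\psi_1=\psi_{u_1}$ and $\psi_2=\psi_{u_2}$. Up to time $t^*$, all counts are at most $2n+1$.

Put $\vec Y^t(x)=\vec Y_{N_t(x)}(x)$. At an update step $t<t^*$ with $k=N_t(x_t)$,
$$\vec Y^{t+1}(x_t)=(1-\alpha_t)\vec Y^t(x_t)+\alpha_t\big[\vec r_t+\gamma\vec Y_k(s'_t,\pi^*(s'_t))\big].\tag{13}$$
By (3) and Lemma 3, for every pair $y$,
$$|Y_k(y)-Y^t(y)|\le K_1\psi_1(n_t)/H,\qquad \|\vec Y_k(y)-\vec Y^t(y)\|_\Omega\le K_1\psi_2(n_t)/H.\tag{14}$$

**The Greedy Policy.** Set $\bar\eta=g^2/((32K_1)^2H^2u_1)$. Since $g\le1$,
$$K_1\psi_1(k)\le\frac g{16}\max(1,\eta_k/\bar\eta).$$
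If $\eta_k\le\bar\eta$, then $\pi^*$ is greedy for $Y_k$. Otherwise its shortfall in $Y_k$ is at most $g\eta_k/(8\bar\eta)$. In both cases,
$$0\le\max_aY_k(s,a)-Y_k(s,\pi^*(s))\le\frac g8(\eta_k/\bar\eta)^\lambda.\tag{15}$$

Subtract the totals of (1) and (13). The maximum is nonexpansive, so (14) and (15) show that Lemma 2 applies to $D^t=|Q^t-Y^t|$ with
$$\phi(k)=2K_1\psi_1(k)+\frac{gH}4(\eta_k/\bar\eta)^\lambda.$$
The initial condition holds because $\phi(0)\ge2H$. Adding the error of $Y^t$ gives
$$\|Q^t-Q^*\|_\infty\le3K_1\psi_1(n_t)+\frac{gH}4(\eta_{n_t}/\bar\eta)^\lambda.$$
If $\eta_{n_t}\le\bar\eta/2$, this is less than $g/2$, and so $\pi^t=\pi^*$. Thus, for all $t\le t^*$,
$$\mathbf 1\{\pi^t\ne\pi^*\}\le(2\eta_{n_t}/\bar\eta)^\lambda.\tag{16}$$

**The Components.** Now take $D^t(x)=\|\vec Q^t(x)-\vec Y^t(x)\|_\Omega$. By (14), the targets in (1) and (13) differ in $\|\cdot\|_\Omega$ by at most
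$$\gamma\|D^t\|_\infty+K_1\psi_2(n_t)/H+2H\,\mathbf 1\{\pi^t\ne\pi^*\}.$$
By (16), Lemma 2 applies with $\phi(k)=2K_1\psi_2(k)+4H^2(2\eta_k/\bar\eta)^\lambda$. Therefore
$$\max_x\|\vec Q^{t^*}(x)-\vec Q^{\pi^*}(x)\|_\Omega\le3K_1\psi_2(n)+4H^2(2\eta_n/\bar\eta)^\lambda.$$

Since $\eta_n\le9\lambda H/n$ and $\epsilon\le1$, the hypothesis on $n$ makes the first term at most $\epsilon/2$. It also gives $\eta_n\le\bar\eta/4$. Hence $\pi^{t^*}=\pi^*$, and the second term is at most $4H^22^{-\lambda}\le\epsilon/2$. ∎

## Appendix E: Proof of Proposition 1

Put $j_0=0$, $m_i=\lfloor\theta j_i\rfloor+1$ and $j_{i+1}=j_i+m_i$. Once $n_t\ge j_i$, a visit is skipped only if its pair already has at least $j_{i+1}$ updates. So $m_i$ further visits to every pair ensure $n_t\ge j_{i+1}$.

Let $I$ be the first index with $j_I\ge n$. Since $j_1=1$ and $j_{i+1}\ge\max(j_i+1,(1+\theta)j_i)$,
$$I\le\min(n,K\lambda H^3L_n),\qquad \sum_{i<I}m_i\le2n.$$

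Give stage $i$ a total of $b_i=\lceil2(m_i/\ell+L_n)/\mu\rceil$ blocks of $\ell$ steps. The fraction $U\in[0,1]$ of a block spent at a given pair has conditional mean at least $\mu$. Since $e^{-U}\le1-U/2$, the conditional mean of $e^{-U}$ is at most $e^{-\mu/2}$.

By Markov's inequality, that pair receives fewer than $m_i$ visits in stage $i$ with probability at most $\exp(m_i/\ell-\mu b_i/2)\le e^{-L_n}$. A union bound over pairs and stages gives failure probability at most $\delta$. The total number of steps is
$$\ell\sum_{i<I}b_i\le K(n+\lambda H^3\ell L_n^2)/\mu.\qquad∎$$
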